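# Optimal approximation rates for learning with function composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization in Banach spaces suggests composing a linear expansion in $m$ fixed features with a scalar function $\phi$ and adding a few such terms. We determine how well this representation approximates Sobolev and Besov classes when the number of terms stays bounded. If $\phi$ is locally absolutely continuous and not a polynomial, it attains the optimal rate of adaptive approximation, with no logarithmic loss, for every compact embedding. If $\phi$ is a polynomial of degree $k$, the exponent of the Kolmogorov width is multiplied by $k$ until it reaches the adaptive exponent. For classes of continuous functions a single monotone composition gains nothing. For the function $\phi$ which comes from $L^p$ regularization with $2<p<\infty$, two terms already give the adaptive rate.

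## 1 Introduction

A kernel machine with prescribed centres, like any method built on fixed features $g_j:D\to\mathbb R$, returns a function

$$v=\sum_{j\in\mathbb Z_m}c_jg_j,\tag{1.1}$$

where $\mathbb Z_m:=\{0,\dots,m-1\}$. Micchelli and Pontil [18] observed that regularization in an Orlicz space leads instead to the form

$$\phi(v),\tag{1.2}$$

with an increasing function $\phi$ determined by the space. For $L^{1+1/\lambda}$ this function is $\phi_\lambda(t):=|t|^\lambda\operatorname{sign}(t)$, so the identity corresponds to Hilbert space. They also proposed the sums

$$\sum_{j\in\mathbb Z_n}a_j\phi(v_j),\qquad v_j\in V:=\operatorname{span}\{g_i:i\in\mathbb Z_m\}.\tag{1.3}$$

They proved density as $n\to\infty$ and asked for error bounds which would show what is gained over Hilbert space methods. We answer this question for the approximation error on the classical smoothness classes. To isolate the effect of composition we keep $n$ *fixed* and let $m$ grow. The model is then linear except for a bounded number of evaluations of $\phi$ at each point.

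Let $D=[0,1)^d$, $0<p<q\le\infty$ and $q\ge1$. Let $\mathcal F$ be the unit ball of a Besov space $B^s_{p,\tau}(D)$, defined by moduli of smoothness, or of a Sobolev space $W^s_p(D)$ with $p\ge1$. Put

$$\alpha:=\frac sd,\qquad \beta:=\frac1p-\frac1q,\qquad \kappa:=\alpha-\beta,\qquad
\theta:=\begin{cases}\kappa,&q\le2,\\ \min\{\frac{q\kappa}2,\ \kappa+\frac12-\frac1q\},&q>2.\end{cases}\tag{1.4}$$

We assume throughout that $\kappa>0$, which is the condition for $\mathcal F$ to be precompact in $L^q$. Our object of study is

$$E_{m,n}(\phi):=\inf_{\dim V\le m}\ \sup_{f\in\mathcal F}\ \inf_{a_j\in\mathbb R,\,v_j\in V}\Big\|f-\sum_{j\in\mathbb Z_n}a_j\phi(v_j)\Big\|_q,$$

where $V$ ranges over linear spaces of measurable functions. The space $V$ is chosen before $f$.

There are two classical benchmarks. The best error of (1.1) is the Kolmogorov width. For $p\ge1$, and apart from boundary cases, it has order $m^{-\min\{\alpha,\theta\}}$, see [15, 23]. Piecewise polynomials on a partition *adapted to* $f$ give $m^{-\alpha}$ [2], and no method depending continuously on $m$ parameters does better [7, 8]. The gap can be large, since $\theta$ may be arbitrarily small while $\alpha$ is not.

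We prove that the best exponent available to (1.3) with bounded $n$ is

$$\min\{\alpha,\ k\theta\}\tag{1.5}$$

when $\phi$ is a polynomial of degree $k$. For every other locally absolutely continuous $\phi$ we obtain the rate $m^{-\alpha}$, which is (1.5) with $k=\infty$. This rate is exact for semialgebraic $\phi$, such as $\max\{t,0\}$. For example, take $W^2_1$ in three variables with error in $L^2$. Linear spaces give the exponent $1/6$, a quadratic $\phi$ gives $1/3$, a cubic gives $1/2$, and $\max\{t,0\}$ or $\tanh t$ achieves $2/3$.

We note that adaptive rates are known for deep networks [21, 22] and in rational approximation [10, 20], where the number of nonlinear units or the degree grows with the accuracy. For quotients of linear spaces in one variable see [11]. In model reduction it is known that a polynomial manifold is no better than a linear space of polynomially larger dimension [4]. Our result shows that on smoothness classes this obstruction and the parameter count together determine the exponent. Finally, hashed multiresolution features followed by a very small network adapt well to local detail in practice [19]. Our construction is of this general kind, although its features differ from those of [19].

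Section 2 contains the lower bounds, including one for (1.2). In section 3 we represent sparse vectors by a few products, and in section 4 we use this to prove the main result, Theorem 4. Section 5 describes functions $\phi$ for which $n=2$ suffices.

## 2 Smoothness classes and lower bounds

We write $a\lesssim b$ when $a\le Cb$ and $C$ depends only on fixed parameters, such as $d,s,p,q,\tau,k$. Set $N_j:=2^{jd}$ and fix an integer $r>s$. Let $\mathcal S_j$ consist of the functions which are polynomials of degree less than $r$ on each dyadic cube of side $2^{-j}$.

We need two standard facts about $\mathcal F$, see [9]. First, every $f\in\mathcal F$ can be written as

$$f=\sum_{j\ge0}f_j,\qquad f_j\in\mathcal S_j,\qquad \|f_j\|_p\lesssim N_j^{-\alpha}.\tag{2.6}$$

Equivalence of norms on polynomials gives $\|f_j\|_q\lesssim N_j^\beta\|f_j\|_p\lesssim N_j^{-\kappa}$.

Second, divide $D$ into $N=N_j$ dyadic cubes. Let $\omega_a$, $a\in\mathbb Z_N$, be rescaled copies of a smooth bump, with $\omega_a$ supported in the $a$-th cube and equal to one on its *core*, the concentric cube of half the side. There is a $c_0>0$ such that

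$$c+c_0N^{1/p-\alpha}\sum_{a\in\mathbb Z_N}y_a\omega_a\in\mathcal F\qquad\text{whenever } |c|\le c_0,\ \|y\|_p\le1.\tag{2.7}$$

**Lemma 1.** *Let $F_z$, $z\in\mathbb R^\ell$, be measurable functions on $D$. Suppose that for each $x$ the truth of $F_z(x)>0$ is determined by the signs of at most $A$ polynomials in $z$ of degree at most $A$. Then $\sup_{f\in\mathcal F}\inf_z\|f-F_z\|_q\gtrsim\ell^{-\alpha}$, with a constant depending on $A$.*

*Proof.* The functions $c_0N^{-\alpha}\sum_a\sigma_a\omega_a$, $\sigma\in\{-1,1\}^N$, lie in $\mathcal F$. Suppose that each has an approximant with error at most $2^{-d-4}c_0N^{-\alpha}$. Draw a point $x_a$ uniformly from each core. For each $\sigma$, the expected number of indices $a$ at which the approximant fails to have the sign $\sigma_a$ is at most $N/16$. Hence the points can be fixed so that, for half of the vectors $\sigma$, there are at most $N/8$ failures.

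A Hamming ball of radius $N/8$ has at most $2^{0.55N}$ elements. So the functions $F_z$ produce at least $2^{0.45N-1}$ positivity patterns on these points. By Warren's theorem [24], $AN$ polynomials of degree at most $A$ in $\ell\le N$ variables have at most $(CA^2N/\ell)^\ell$ sign patterns, with $C$ absolute. This is a contradiction when $N/\ell$ is a large enough constant. □

This counting argument is classical, see [17, 24]. We next show that the form (1.2) does not improve on the Kolmogorov width.

**Theorem 1.** *Let $s>d/p$. For every monotone $\phi:\mathbb R\to\mathbb R$ and every $V$ of dimension at most $m$,*

$$\sup_{f\in\mathcal F}\inf_{v\in V}\|f-\phi(v)\|_q\gtrsim m^{-\min\{\alpha,\theta\}},$$

*with a constant independent of $\phi$. If $\phi$ is the identity, the hypothesis $s>d/p$ may be omitted.*

*Proof.* Lemma 1 gives the bound $m^{-\alpha}$, so it remains to obtain $m^{-\theta}$. Let $\epsilon$ be any number greater than the left side. We may assume that $\phi$ is nondecreasing and $\epsilon<c_0/2$. Take $N=N_j\ge4m$ and $h:=c_0N^{1/p-\alpha}\le c_0$.

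Define $\psi(y):=\inf\{t:\phi(t)\ge y\}$. Since the constants $\pm c_0$ are approximated within $\epsilon$, the function $\psi$ is finite on $[-h/4,h/4]$. Put $\Psi:=\psi(h/4)-\psi(-h/4)$. We claim that there is a $c\in[-h/8,h/8]$ such that

$$\psi(c+t)-\psi(c-t)\le64\Psi t/h,\qquad 0<t\le h/8.\tag{2.8}$$

This is clear if $\Psi=0$. Otherwise, disjoint intervals $[c-t,c+t]$ which violate (2.8) have total length at most $h/32$. By the Vitali covering lemma the centres of all violating intervals form a set of outer measure at most $5h/32<h/4$. This proves the claim. When $\phi$ is the identity we take $c=0$ and do not need $h\le c_0$.

Choose $v_a^\pm\in V$ with $\|c\pm h\omega_a-\phi(v_a^\pm)\|_q\le\epsilon$. Draw $x_b$ uniformly from the $b$-th core, and let $e_{ab}$ be the larger of the two absolute errors at $x_b$. By averaging, we can fix the points so that

$$\|(e_{ab}:b\in\mathbb Z_N)\|_q\le CN^{1/q}\epsilon\tag{2.9}$$

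for all $a$ in a set $I$ of at least $N/2$ indices.

Suppose that the right side of (2.9) is less than $h/8$, and put $u_a:=v_a^+-v_a^-$ for $a\in I$. Since $\phi(v_a^+(x_a))>h/4$ and $\phi(v_a^-(x_a))<-h/4$, the number $u_a(x_a)$ is positive and at least $\Psi$. For $b\ne a$ and $e_{ab}<t\le h/8$, both $v_a^\pm(x_b)$ lie in $[\psi(c-t),\psi(c+t)]$. Thus the matrix

$$T:=\big(u_a(x_b)/u_a(x_a):a,b\in I\big)$$

has rank at most $m$, unit diagonal, and off-diagonal entries bounded by $64e_{ab}/h$.

The inequality $(\operatorname{tr}T)^2\le m\sum_{a,b}T_{ab}^2$, used in this way in [1], gives a row whose off-diagonal part has squared Euclidean norm at least $|I|/m-1\ge N/(4m)$. We compare this with (2.9). Whether or not our supposition holds, we conclude that

$$\epsilon\gtrsim N^{-\kappa}\min\big\{1,\ N^{-(1/2-1/q)_+}(N/m)^{1/2}\big\}.$$

Now take $N$ of order $m$ and, if $2<q<\infty$, also of order $m^{q/2}$. The larger of the resulting bounds has order $m^{-\theta}$. □

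**Theorem 2.** *If $\phi$ is a polynomial of degree $k\ge1$, then $E_{m,n}(\phi)\gtrsim m^{-k\theta}$ uniformly in $n$. If $\phi$ is semialgebraic, then $E_{m,n}(\phi)\gtrsim m^{-\alpha}$ with a constant depending on $n$ and $\phi$.*

*Proof.* In the first case the functions (1.3) lie in a linear space of dimension at most $(m+1)^k$, and we apply Theorem 1 to the identity. In the second case, by the Tarski–Seidenberg theorem, the condition $\sum_ja_j\phi(t_j)>0$ is determined by the signs of finitely many polynomials in $(a,t)$. We substitute $t_j=v_j(x)$ and apply Lemma 1 with $\ell=n(m+1)$. □

## 3 Learning sparse vectors: products

Fix an integer $k\ge1$. For a linear space $V$ of functions, let $\mathcal P_n(V)$ be the set of sums of $n$ products, each with $k$ factors from $V$. We call such a sum *gated* if in each product every factor except the first takes only the values $0$ and $1$. Vectors in $\mathbb R^N$ are regarded as functions on $\mathbb Z_N$.

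Given maps $h_i:\mathbb Z_N\to\mathbb Z_K$, we call the sets $h_i^{-1}(b)$ *buckets*. Buckets with different labels $(i,b)$ are considered different.

**Lemma 2.** *Let $R\ge2$, $1\le t\le K$ and $N\le t(K/t)^R$ be integers, and put $\Delta:=R\lceil8+\log(K/t)\rceil$. There are maps $h_i:\mathbb Z_N\to\mathbb Z_K$, $i\in\mathbb Z_R$, with the following property. Every $E\subseteq\mathbb Z_N$ with $|h_i(E)|\le t$ for all $i$ has a partition $E_0,E_1,\dots$ into sets of size at most $\Delta$, such that $E_l$ lies in a bucket which misses $E_{l'}$ for all $l'>l$.*

*Proof.* Choose all values $h_i(x)$ independently and uniformly, and set $Q:=\Delta/R>e^2$. Fix a family of $u\le Rt$ buckets. The number of points all of whose $R$ buckets belong to the family is binomial. By the inequality of the arithmetic and geometric means, its mean $\mu$ satisfies

$$\mu\le N\Big(\frac u{RK}\Big)^R\le t\Big(\frac u{Rt}\Big)^R\le\frac{u^2}{Rt}.$$

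So this number is at least $Qu$ with probability at most $(e\mu/(Qu))^{Qu}\le(e^{-Q}u/(Rt))^u$. There are at most $(eRK/u)^u$ such families, and $\sum_{u\ge1}(e^{1-Q}K/t)^u<1$. We can therefore fix maps for which none of these events occurs.

A nonempty set $E$ as in the statement meets $u\le Rt$ buckets, so $|E|<Qu$. Since each point lies in $R$ buckets, one of these $u$ buckets contains at most $\Delta$ points of $E$. Let $E_0$ consist of these points, remove them and repeat. □

**Lemma 3.** *Let $M,N,t$ be positive integers with $t\le N$, and put $X:=N/t$ and $Y:=M/t$. There is a space $U\subseteq\mathbb R^N$ with $\dim U\lesssim M\log(2MN)$ and the following property. For every $y$ with at most $t$ nonzero entries and $\|y\|_\infty\le1$ there is a $z\in\mathcal P_k(U)$ such that*

$$\|y-z\|_q\le t^{1/q}X^\kappa\min\{X^{-\kappa},\,Y^{-k\theta}\}.\tag{3.10}$$

*If $\theta$ is replaced by $\kappa$ in (3.10), then $z$ can be chosen gated.*

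*Proof.* If the minimum is $X^{-\kappa}$ we take $z=0$. So assume $X^\kappa<Y^{k\theta}$, which implies $t<M$. Let $A$ be the support of $y$.

*Case $X\le Y^k$.* We represent $y$ exactly. If $k=1$ then $N\le M$ and we take $U=\mathbb R^N$. Otherwise apply Lemma 2 with $R=k$ and $K=M$. Let $U$ be spanned by the functions which equal a polynomial in $x\in\mathbb Z_N$ of degree less than $\Delta$ on one bucket and vanish elsewhere. Then $\dim U\le kM\Delta$.

Let $\chi_i\in U$ be the indicator of $h_i^{-1}(h_i(A))$, and let $E\supseteq A$ be the set on which all $\chi_i$ equal one. Since $|h_i(E)|\le t$, Lemma 2 gives a partition of $E$. Run through the sets $E_l$ in decreasing order of $l$. At each step add a polynomial on the corresponding bucket so that the accumulated sum equals $y$ on $E_l$. This does not disturb the sets already treated.

Let $P_i\in U$ be the sum of the terms on buckets of $h_i$. These buckets meet $E$, so $P_i\chi_i=P_i$. Therefore

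$$y=\Big(\sum_{i\in\mathbb Z_k}P_i\Big)\prod_{l\in\mathbb Z_k}\chi_l=\sum_{i\in\mathbb Z_k}P_i\prod_{l\ne i}\chi_l,$$

which is a gated element of $\mathcal P_k(U)$.

*Case $X>Y^k$.* This forces $\theta>\kappa$, so it does not arise in the gated version. We have $q>2$ and $X<Y^{kq/2}$. The theorem of Kashin, Garnaev and Gluskin [13, 15] states that for $\ell<N$ some $\ell$-dimensional subspace of $\mathbb R^N$ approximates every vector $w$ within $C\|w\|_2(\log(1+N/\ell)/\ell)^{1/2}$ in the maximum norm. So we can choose $U$, of the stated dimension, with error at most $\|w\|_2/(2\sqrt M)$.

Let $w_0$ be supported in $A$ with $\|w_0\|_\infty\le1$. Let $u_l\in U$ approximate $w_l$, and put $w_{l+1}:=(w_l-u_l)1_A$. Then $\|w_{l+1}\|_2\le\|w_l\|_2/2$. Hence $\sum_lu_l\in U$ equals $w_0$ on $A$ and is bounded by $\|w_0\|_2/\sqrt M\le Y^{-1/2}$ off $A$.

Let $u$ and $u'$ be obtained in this way from $y$ and $1_A$, and set $z:=u\,(u')^{k-1}$. Then $\|y-z\|_q\le t^{1/q}X^{1/q}Y^{-k/2}$. It remains to check that $X^{1/q-\kappa}Y^{-k/2}\le Y^{-k\theta}$. The left side is monotone in $X$, and by (1.4) the inequality holds at $X=Y^k$ and at $X=Y^{kq/2}$. For $q=\infty$ the left side is decreasing and only the first value is needed. □

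We remark that the product of the $\chi_i$ is a Bloom filter [3], and that removing one bucket at a time is a familiar device for hash tables, see [6]. The iteration in the second case follows [5].

## 4 Learning smooth functions: rates

Applying Lemma 3 at every scale would require an unbounded number of products. We first obtain a bounded number at the price of a small power of the dimension. We then remove that loss by letting different scales share the same products on disjoint parts of the domain.

A *cell* is a unit cube of the integer lattice. The spaces $\mathcal S_j$ are defined on unions of cells in the same way as on $D$. Put

$$\gamma:=\min\{\alpha,k\theta\},\qquad\zeta:=\kappa\Big(1-\frac\gamma{k\theta}\Big).$$

**Lemma 4.** *For every $\eta>0$ there is an $n$ with the following property. Let $1\le b\le B\le M^2$ be integers and let $\Omega$ be a union of $B$ cells. There is a space $V$ of dyadic piecewise polynomials on $\Omega$, with $\dim V\lesssim M\log(2M)$, such that*

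$$\inf_{z\in\mathcal P_n(V)}\|f-z\|_q\lesssim B^\kappa M^{-\gamma+\eta}(b/B)^\zeta\tag{4.11}$$

*whenever $f=\sum_jf_j$, $f_j\in\mathcal S_j$, $\|f_j\|_p\le N_j^{-\alpha}$, and all $f_j$ vanish outside some set of $b$ cells. This set may depend on $f$. If $\theta$ is replaced by $\kappa$ throughout, $z$ can be chosen gated.*

*Proof.* Let $\epsilon:=\eta/(\alpha+1/p)$, and let $L>1$ be the least power of $2^d$ with $L\ge M^\epsilon$. Let $G\ge0$ be the least integer with $L^G\ge M^{\alpha/\kappa}$. The terms with $N_j>L^G$ have total norm $\lesssim M^{-\alpha}$ in $L^q$. Since $\zeta\le\kappa$, they may be discarded.

For each $P\in\{1,L,\dots,L^G\}$, add up the $f_j$ with $P/L<N_j\le P$. The sum is a piecewise polynomial on $N:=BP$ cubes of volume $1/P$, and its $L^p$ norm is $\lesssim L^\alpha P^{-\alpha}$. Expand it on each cube in monomials rescaled to that cube. Each monomial gives a fixed function $\pi$ on $\Omega$ with $|\pi|\le1$, and a coefficient vector $y\in\mathbb R^N$. This vector has at most $bP$ nonzero entries, and $\|y\|_p\lesssim L^\alpha P^{1/p-\alpha}$.

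Sort these entries by decreasing modulus and split them into blocks with positions in $[L^l,L^{l+1})$. A block has at most $t:=\min\{L^{l+1},bP\}$ entries, each of modulus $\lesssim L^{\alpha+1/p}P^{1/p-\alpha}t^{-1/p}$. Apply Lemma 3 to the normalized block, regard vectors as piecewise constant functions, and multiply the first factor of each product by $\pi$. The resulting error in $L^q(\Omega)$ is at most a constant times

$$L^{\alpha+1/p}P^{-\kappa}t^{-\beta}X^\kappa\min\{X^{-\kappa},Y^{-k\theta}\}=L^{\alpha+1/p}B^\kappa t^{-\alpha}\min\{X^{-\kappa},Y^{-k\theta}\},$$

where $X=BP/t\ge B/b$ and $Y=M/t$. The minimum is at most the weighted geometric mean $X^{-\zeta}Y^{-\gamma}\le(b/B)^\zeta(t/M)^\gamma$. Since $\gamma\le\alpha$ and $L^{\alpha+1/p}\lesssim M^\eta$, each block obeys (4.11).

The numbers of values of $P$, of monomials and of blocks are bounded independently of $M$. The spaces $U$ supplied by Lemma 3 do not depend on $f$. We take for $V$ the sum of all the spaces $U$ and $\pi U$. □

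The next lemma is the combinatorial step which keeps the number of products bounded across scales. The weight $w_c$ will measure how rough $f$ is on the cell $c$.

**Lemma 5.** *Let $0<\eta<1/4$. There are constants $R,H,W_0$, depending only on $\eta$, with the following property. Put $W_i:=W_0^{(1+\eta)^i}$ and $B_i:=\lceil W_i^{1-\eta}\rceil$. For every $m$ and every $i$ with $W_i\le m$ there are $R$ partitions of $\mathbb Z_m$, each into at most $4m/B_i$ sets of size at most $B_i$, called slots of type $i$. There are also positive integers $\Delta_i\le B_i$ with $\Delta_i\lesssim\log W_i$. Given any weights $w_c\ge0$ with $\sum_{c\in\mathbb Z_m}w_c\le m$, we can select slots $S$ and pairwise disjoint sets $G_S\subseteq S$ so that:*

*(a) every $c$ with $w_c\ge W_0$ lies in some $G_S$;*

*(b) at most $3m/W_i$ slots of type $i$ are selected, and for each of them $|G_S|\le\Delta_i$ and $w_c<W_{i+1}$ on $G_S$;*

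*(c) the selected slots form $RH$ families, each consisting of pairwise disjoint sets.*

*Proof.* Choose integers $R\ge2/\eta$ and $H\ge2$ with $\eta(1+\eta)^{H-1}\ge3$. The inequalities below hold once $W_0$ is large enough. In particular $B_i\le W_i$.

Put $t_i:=\lfloor3m/W_i\rfloor$ and $K_i:=\lceil m/B_i\rceil$. Then $W_i^{\eta/2}\le K_i/t_i\le W_i$, and so $m\le t_i(K_i/t_i)^R$. Lemma 2 gives $R$ maps and the integer $\Delta_i$. Cut each bucket into as few pieces of size at most $B_i$ as possible. These pieces are the slots, and each map produces at most $K_i+m/B_i\le4m/B_i$ of them.

For $T\subseteq\mathbb Z_m$ let $\Gamma_i(T)$ be the union of the slots of type $i$ which meet $T$. Thus $|\Gamma_i(T)|\le RB_i|T|$. Set $A_i:=\emptyset$ when $W_i>m$, and define for decreasing $i$

$$A_i:=A_{i+1}\ \cup\ \{c:w_c\ge W_i\}\ \cup\bigcup_{l\ge i-1+H}\Gamma_{i-1}(\Gamma_l(A_l)).\tag{4.12}$$

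The last union runs over the existing types $l$ and is omitted for $i=0$.

We claim that $|A_i|\le3m/W_i$. By downward induction the first set in (4.12) has size at most $3m/W_{i+1}\le m/W_i$. The second has size at most $m/W_i$. The third has size at most

$$6R^2mW_i\sum_{l\ge i-1+H}W_l^{-\eta}\le12R^2mW_i^{-2}\le m/W_i,$$

because $W_{i-1+H}^\eta\ge W_i^3$. This proves the claim.

Let $T_i:=A_i\setminus A_{i+1}$. Since $|T_i|\le t_i$, Lemma 2 assigns each element of $T_i$ to a slot of type $i$ containing it, with at most $\Delta_i$ elements per slot. Select the slots which receive an element, and let $G_S$ be the set received by $S$. Properties (a) and (b) follow.

If $l\ge i+H$, then $\Gamma_i(T_i)$ and $\Gamma_l(T_l)$ are disjoint. Otherwise some element of $T_i$ would lie in $\Gamma_i(\Gamma_l(A_l))\subseteq A_{i+1}$. We therefore obtain (c) by grouping the selected slots according to their type modulo $H$ and the index of their partition. □

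**Theorem 3.** *If $k\theta>\alpha$, there are an integer $n$ and spaces $V_m$ of dyadic piecewise polynomials, with $\dim V_m\le m$, such that*

$$\sup_{f\in\mathcal F}\inf_{z\in\mathcal P_n(V_m)}\|f-z\|_q\lesssim m^{-\alpha}.$$

*If $k\kappa>\alpha$, then $z$ can be chosen gated. If $k\theta\le\alpha$, then for every $\epsilon>0$ the first assertion holds with $m^{-k\theta+\epsilon}$ in place of $m^{-\alpha}$, and with $n$ depending on $\epsilon$.*

*Proof.* The last assertion follows from (2.6) and Lemma 4 with $b=B=1$.

Let $k\theta>\alpha$. It suffices to take $m=N_J$ and construct a space of dimension $O(m)$. We include $\mathcal S_J$ in the space, so that one product represents $f_0+\dots+f_J$. Dilate $D$ to a union of $m$ cells, indexed by $\mathbb Z_m$, and put

$$u_j(x):=m^\alpha f_{J+j}(2^{-J}x),\qquad u:=\sum_{j\ge1}u_j.$$

Then $\|u_j\|_p^p\lesssim mN_j^{-\alpha p}$. We must approximate $u$ with error $\lesssim m^{1/q}$.

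Choose $\alpha'<\alpha$ so close to $\alpha$ that the corresponding parameters satisfy $\kappa'>0$ and $k\theta'>\alpha'$. Then $\gamma'=\alpha'$ and $\zeta'>0$. Define

$$w_c:=\sum_{j\ge1}N_j^{\alpha'p}\|u_j\|_{L^p(c)}^p.$$

The sum of these weights is $O(m)$, and after multiplying $f$ by a fixed constant it is at most $m$. For any union $G$ of cells we have

$$\|u_j1_G\|_p\le\Big(\sum_{c\in G}w_c\Big)^{1/p}N_j^{-\alpha'}.\tag{4.13}$$

Apply Lemma 5 with a small $\eta$, to be fixed shortly, and put $M_i:=\lceil W_i^{1-2\eta}\rceil$. To each slot $S$ of type $i$ attach the space $V_S$ of Lemma 4, with the parameters $\alpha'$, $b=\Delta_i$, $B=B_i$ and $M=M_i$. If $|S|<B_i$, we add dummy cells and afterwards restrict to $S$. The functions in $V_S$ are extended by zero outside $S$. These spaces do not depend on $f$, and

$$\sum_S\dim V_S\lesssim\sum_i\frac m{B_i}M_i\log(2M_i)\lesssim m\sum_iW_i^{-\eta}\log W_i\lesssim m.$$

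Now select slots according to the weights $w_c$. Let $n_0$ be the integer from Lemma 4. By (b), (4.13) and (4.11), for each selected slot of type $i$ there is a $z_S\in\mathcal P_{n_0}(V_S)$ with

$$\|u1_{G_S}-z_S\|_q\lesssim(\Delta_iW_{i+1})^{1/p}B_i^{\kappa'}M_i^{-\alpha'+\eta}(\Delta_i/B_i)^{\zeta'}.$$

Up to logarithms, the right side is a power of $W_i$. As $\eta\to0$ its exponent tends to $1/p+\kappa'-\alpha'-\zeta'=1/q-\zeta'$. Fix $\eta$ so that the right side is $\lesssim W_i^{1/q-\zeta'/2}$.

By (b) and (c), the errors of type $i$ add up to a function of norm $\lesssim m^{1/q}W_i^{-\zeta'/2}$. These bounds are summable in $i$. On a cell $c$ outside all the sets $G_S$, property (a) and (4.13) give $\|u\|_{L^q(c)}\lesssim1$. Consequently

$$\Big\|u-\sum_Sz_S\Big\|_q\lesssim m^{1/q}.$$

Finally, if the slots in a family are disjoint and $v_{S,l}\in V_S$, then

$$\sum_S\prod_{l\in\mathbb Z_k}v_{S,l}=\prod_{l\in\mathbb Z_k}\sum_Sv_{S,l}.$$

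By (c), the function $\sum_Sz_S$ is therefore a sum of $RHn_0$ products. This operation preserves the gated form, so the same proof with $\kappa$ in place of $\theta$ gives the second assertion. □

It remains to pass from products to the form (1.3).

**Lemma 6.** *Let $V$ be a space of bounded functions which contains the constants. If $\phi$ is a polynomial of degree $k$, every element of $\mathcal P_1(V)$ has the form (1.3) with $n=2^k$. If $\phi$ is locally absolutely continuous and not a polynomial, every gated element of $\mathcal P_1(V)$ is a uniform limit of functions (1.3) with $n=2k$.*

*Proof.* If $\phi$ has degree $k$ and leading coefficient $a$, then

$$\sum_{I\subseteq\mathbb Z_k}(-1)^{k-|I|}\phi\Big(\sum_{l\in I}v_l\Big)=k!\,a\prod_{l\in\mathbb Z_k}v_l.$$

In the second case, for almost every $(b,w)\in\mathbb R^2$ the function $\phi$ is differentiable at all the points $b+lw$, $l\in\mathbb Z_k$. The corresponding vectors $(\phi'(b+lw):l\in\mathbb Z_k)$ span $\mathbb R^k$. Indeed, suppose that $\sum_l\mu_l\phi'(b+lw)=0$ almost everywhere, with $\mu_{l_0}\ne0$. Applying $\prod_{l\ne l_0}(\partial_w-l\partial_b)$ in the sense of distributions gives $\phi^{(k)}=0$, a contradiction.

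Hence there are $a_i,b_i,w_i$, $i\in\mathbb Z_k$, such that $\sum_ia_i\phi'(b_i+lw_i)$ is one for $l=k-1$ and zero for the other $l\in\mathbb Z_k$. For a gated product $v_0\cdots v_{k-1}$, the function $\sigma:=v_1+\dots+v_{k-1}$ has values in $\mathbb Z_k$, and

$$v_0\cdots v_{k-1}=\lim_{\epsilon\to0}\sum_{i\in\mathbb Z_k}\frac{a_i}\epsilon\big[\phi(b_i+w_i\sigma+\epsilon v_0)-\phi(b_i+w_i\sigma)\big].$$

The limit is uniform because $v_0$ is bounded and $\sigma$ takes finitely many values. □

**Theorem 4.** *Let $\phi$ be locally absolutely continuous and nonconstant. Let $k$ be its degree if it is a polynomial, and $k=\infty$ otherwise.*

*(i) If $k\theta>\alpha$, there is an $n$ such that $E_{m,n}(\phi)\lesssim m^{-\alpha}$ for all $m$. If $\phi$ is also semialgebraic, this is the exact order.*

*(ii) If $k\theta\le\alpha$, then for every $\epsilon>0$ there is an $n$ such that $m^{-k\theta}\lesssim E_{m,n}(\phi)\lesssim m^{-k\theta+\epsilon}$ for all $m$.*

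*The same $n$ and the same spaces $V$ serve all $\phi$ with $k=\infty$.*

*Proof.* The lower bounds are Theorem 2. For a polynomial, the upper bounds follow from Theorem 3 and Lemma 6 after adding the constants to $V_m$. For any other $\phi$, choose an integer greater than $\alpha/\kappa$ as the number of factors and use the gated versions of both results. □

**Corollary 1.** *A locally absolutely continuous $\phi$ attains the rate $m^{-s/d}$ with a bounded number of terms for all admissible $s,p,q$ if and only if it is not a polynomial. It does so for all admissible $s$ and $p\ge1$ in the uniform norm if and only if it is not affine.*

*Proof.* For a polynomial, take $p=1$, $q=2$ and $\alpha$ slightly above $1/2$, so that $k\theta<\alpha$. For $q=\infty$ and $p\ge1$ we have $2\theta=2\alpha-2/p+1>\alpha$, while $\theta<\alpha$ when $p<2$. Now apply Theorem 4. □

The first condition is the one which characterizes density for networks of unbounded width [16]. The difference quotient in Lemma 6 is the device of [18, Lemma 2].

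Our results also determine the exponent for general polynomial manifolds, as considered in [4, 24]. Let $\delta_{m,k}$ be the infimum of $\sup_{f\in\mathcal F}\inf_z\|f-\Phi(z)\|_q$ over all polynomial maps $\Phi:\mathbb R^m\to L^q$ of degree at most $k$.

**Corollary 2.** *If $k\theta>\alpha$, then $\delta_{m,k}$ has order $m^{-\alpha}$. Otherwise $\delta_{m,k}=m^{-k\theta+o(1)}$.*

*Proof.* The set $\mathcal P_n(V)$ is the image of a map of degree $k$ in $kn\dim V$ variables, so Theorem 3 gives the upper bounds. The lower bounds follow from Lemma 1 and Theorem 1, since the image of $\Phi$ lies in a space of dimension at most $(m+1)^k$. □

## 5 Learning with two terms: slowly flattening functions

The integer $n$ in Theorem 4 depends on the class. For certain $\phi$ it can be taken to be two.

**Theorem 5.** *Suppose that $\phi$ has a positive continuous derivative on some half line $(t_0,\infty)$. Suppose also that, as $t\to\infty$, $\phi'(t)\to0$ and $\phi'(t+u)/\phi'(t)\to1$ uniformly for bounded $u$. Then $E_{m,2}(\phi)\lesssim m^{-\alpha}$ for all admissible $s,p,q$.*

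*Proof.* Take $m=N_J$, choose $0<\delta<\kappa/\beta$, and put $t_j:=\lfloor mN_j^{-\delta}\rfloor$ for $j\ge1$. In (2.6) keep $f_0,\dots,f_J$ and the $t_j$ pieces of $f_{J+j}$ with the largest maximum norm. Call the sum $F$. Deleting the $t$ largest entries of a vector $y$ leaves a vector of $\ell^q$ norm at most $(t+1)^{-\beta}\|y\|_p$. Therefore

$$\|f-F\|_q\lesssim\sum_{j\ge1}(mN_j)^{-\kappa}(t_j+1)^{-\beta}\lesssim m^{-\alpha}.$$

Say that a dyadic cube of side $2^{-J-j}$, $j\ge0$, has *depth* $j$. Call it *inner* if it strictly contains the cube of a kept piece. Call it a *leaf* if it is not inner and either has depth zero or has an inner parent. The finitely many leaves partition $D$, and on each of them $F$ is a polynomial of degree less than $r$.

The number of inner cubes and leaves of depth $j$ is at most $\nu_j$, where $\nu_0:=m$ and $\nu_j:=2^d\sum_{l\ge j}t_l$ for $j\ge1$. Note that $\sum_j\nu_j\lesssim m$. Let $z_j$ take distinct constant values on the cubes of depth $j$. Let $U_j$ be spanned by the functions $\pi z_j^l$, where $l\in\mathbb Z_{\nu_j}$ and $\pi$ is a polynomial of degree less than $r$. By Lagrange interpolation, $U_j$ matches arbitrary such polynomials on any $\nu_j$ cubes of depth $j$. The space $V:=\sum_jU_j$ is independent of $f$ and has dimension $O(m)$.

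Given $\epsilon>0$, we construct $P,Q\in V$ such that

$$Q\ge t_0+1,\qquad|P\phi'(Q)-F|\le\epsilon\tag{5.14}$$

on $D$. Start with $P=Q=0$ and treat the depths in decreasing order. Suppose that (5.14) holds on the leaves of depth greater than $j$. Choose $P_j,Q_j\in U_j$ which vanish on the inner cubes of depth $j$, with $P_j=F$ and $Q_j=1$ on the leaves of depth $j$. Replace $P$ by $P+P_j/\phi'(T)$ and $Q$ by $Q+TQ_j$.

Nothing changes on deeper leaves. On the leaves of depth $j$ the new product equals

$$\big(P\phi'(T)+F\big)\frac{\phi'(T+Q)}{\phi'(T)},$$

which tends uniformly to $F$ as $T\to\infty$. A large $T$ therefore gives (5.14) on these leaves too.

Finally, $P\phi'(Q)$ is the uniform limit of $h^{-1}[\phi(Q+hP)-\phi(Q)]$ as $h\to0$. □

The theorem applies to $\arctan t$ and to $\phi_\lambda$ with $0<\lambda<1$, that is, to regularization in Lebesgue spaces of finite exponent greater than two. Since $\phi_\lambda$ is homogeneous, (1.3) with $n=1$ reduces to (1.2). Thus, for these functions and $s>d/p$, one term is no better than a linear space, while two terms give the adaptive rate.

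We remark that the features in Theorems 4 and 5 can be made infinitely differentiable, at the cost of multiplying $n$ by $d+1$ and $m$ by a constant. Both proofs use sums of terms $v\,G(v_1,\dots,v_l)$, whose arguments are piecewise polynomials on a fixed dyadic grid. For small $h>0$ put

$$\tau_i(x):=(1-(d+2)h)x+(i+1)h(1,\dots,1),\qquad i\in\mathbb Z_{d+1}.$$

Each coordinate of $\tau_i(x)$ is a grid value for at most one $i$. So the relatively open sets on which $\tau_i(x)$ avoids the grid hyperplanes cover the closed cube. Take a smooth partition of unity $\rho_i$ subordinate to these sets, and smooth cutoffs $\tilde\rho_i$ supported in them and equal to one on the support of $\rho_i$. Replace each term by

$$\sum_{i\in\mathbb Z_{d+1}}(\rho_i\,v\circ\tau_i)\,G(\tilde\rho_i\,v_1\circ\tau_i,\dots,\tilde\rho_i\,v_l\circ\tau_i).$$

The passage to (1.3) is unaffected, since the difference quotients vanish where $\rho_i=0$. The error grows by at most a constant factor plus $\sum_i\|f\circ\tau_i-f\|_q$. By precompactness this sum tends to zero with $h$, uniformly on $\mathcal F$.

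## 6 Discussion

We have shown that a bounded number of compositions with a fixed scalar function gives a fixed linear space the approximation power of adaptive partitions. Among locally absolutely continuous functions only polynomials can fail, and (1.5) measures by how much.

There is a consequence for the sample error. For semialgebraic $\phi$ and fixed $n$, the counting in Lemma 1 shows that (1.3) has pseudo-dimension $O(m)$. Let $q=2$ and $s>d/p$. The standard bound for truncated least squares [14, Ch. 11] then turns Theorem 4(i) into a mean squared error $O((\log\ell/\ell)^{2\alpha/(2\alpha+1)})$ from $\ell$ uniformly distributed samples with bounded responses. Up to the logarithm this is the minimax rate. For $p<2$ it is out of reach of estimators linear in the responses, such as kernel ridge regression, see [12, 22].

Several questions remain open. We do not know the least $n$ in Theorem 4(i), or whether it can be bounded independently of the class for $\max\{t,0\}$ or $\tanh t$. We also do not know whether the $\epsilon$ in Theorem 4(ii) can be removed.

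Finally, our spaces are designed for the purpose, and the proofs give no useful bound on the size of the coefficients. It would be valuable to obtain the same rates with well conditioned coefficients, or with the features used in [19].

## References

1. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, pp. 3–15, 2009.
2. M.Sh. Birman and M.Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, pp. 331–355, 1967.
3. B.H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Comm. ACM*, 13, pp. 422–426, 1970.
4. P. Buchfink, S. Glas, and B. Haasdonk. Approximation bounds for model reduction on polynomially mapped manifolds. *Comptes Rendus Mathématique*, 362, 2024.
5. E.J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51, pp. 4203–4215, 2005.
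6. B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal. The Bloomier filter: an efficient data structure for static support lookup tables. In Proc. of the 15th ACM–SIAM Symposium on Discrete Algorithms, 2004.
7. A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22, pp. 607–648, 2022.
8. R.A. DeVore, R. Howard, and C.A. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, pp. 469–478, 1989.
9. R.A. DeVore and V.A. Popov. Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, 305, pp. 397–414, 1988.
10. R.A. DeVore and X.M. Yu. Multivariate rational approximation. *Trans. Amer. Math. Soc.*, 293, pp. 161–169, 1986.
11. Z. Ditzian, V.N. Konovalov, and D. Leviatan. Approximation of Sobolev-type classes with quasi-seminorms. *Rocky Mountain J. Math.*, 35, 2005.
12. D.L. Donoho and I.M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, pp. 879–921, 1998.
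13. A.Yu. Garnaev and E.D. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.*, 30, pp. 200–204, 1984.
14. L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
15. B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 11, pp. 317–333, 1977.
16. M. Leshno, V.Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, pp. 861–867, 1993.
17. V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.*, 15, pp. 291–300, 1999.
18. C.A. Micchelli and M. Pontil. A function representation for learning in Banach spaces. In Proc. of the 17th Annual Conference on Learning Theory (COLT), 2004.
19. T. Müller, A. Evans, C. Schied, and A. Keller. Instant neural graphics primitives with a multiresolution hash encoding. *ACM Trans. Graphics*, 41(4), 2022.
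20. P.P. Petrushev and V.A. Popov. *Rational Approximation of Real Functions*. Cambridge University Press, 1987.
21. J.W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Machine Learning Research*, 24, 2023.
22. T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. In Proc. of the International Conference on Learning Representations, 2019.
23. J. Vybíral. Widths of embeddings in function spaces. *J. Complexity*, 24, pp. 545–570, 2008.
24. H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, pp. 167–178, 1968.
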